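\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mask}{\texttt{<MASK>}}
\newcommand{\Redact}{\mathrm{Redact}}

\title{Statistically Confidential Language Modelling from Spot Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic redaction leaves some secrets in a training corpus, and a language model may memorize them. Confidentially Redacted Training (CRT) limits the damage with an $(\epsilon,\delta)$-differentially private optimizer, but its guarantee for $k$ missed secrets is only $(k\epsilon,ke^{k\epsilon}\delta)$. In this paper, we propose \textbf{S}pot-\textbf{C}hecked \textbf{R}edacted \textbf{T}raining (SCRT), which shows random data points to a reliable annotator and uses the answers to keep or repeat stretches of training. With the same gradient noise, SCRT gives $(0,2\beta)$-confidentiality to all secrets at once, including those the annotator never sees. The expected fraction of data checked is $O(\epsilon+\delta+k(\epsilon+\delta)^2)$, up to a factor that is polylogarithmic in $1/\beta$ and the problem size when the noise is moderately large. The guarantee needs no assumption on the recall of the automatic redactor or on the distribution of the secrets. We also prove a nearly matching lower bound on the number of checks.
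\end{abstract}

\section{Introduction}

Language models are often trained on dialogues, emails and support tickets. Such text contains names and account numbers, and a trained model can be made to repeat parts of its training data \citep{carlini}. Reviewing a whole corpus by hand is too expensive, and automatic redaction makes mistakes.

\citet{zhao} gave a formal treatment of this situation. Their method, CRT, redacts the corpus with an imperfect policy and trains on the suspicious data points with differentially private stochastic gradient descent (DP-SGD). Their main theorem charges $\epsilon$ for each secret that the policy misses. A group containing $k$ missed secrets receives $(k\epsilon,ke^{k\epsilon}\delta)$-confidentiality. A random secret that is missed with probability $\gamma$ receives the parameter $\log(1+\gamma(e^\epsilon-1))$.

This result has two limitations. First, the group guarantee says little once $k$ is much larger than $1/\epsilon$. Second, it depends on the number of mistakes, which is unknown. To obtain a numerical guarantee, one has to label a sample by hand and estimate the recall.

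We show that such hand labels can remove the leakage almost entirely. Correcting the labelled data points is not enough, since correcting a fraction $\rho$ of the corpus leaves about $(1-\rho)k$ mistakes. Instead, we use the labels to run rejection sampling on the training trajectory. The correction made for the mistakes we find then cancels, in distribution, the effect of those we do not find.

We make three contributions.
\begin{enumerate}
\item We propose SCRT and prove that its output is within total variation distance $\beta$ of CRT run with the annotator as its redaction policy. The result covers arbitrary models, adaptive gradients and Poisson minibatches.
\item We strengthen the main theorem of \citet{zhao}: only the annotator's mistakes count. For a perfect annotator, the individual, group and Bayesian parameters $\epsilon$, $k\epsilon$ and $\log(1+\gamma(e^\epsilon-1))$ all become $0$.
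\item We prove that the number of checks is nearly optimal, and that no comparably accurate method can achieve this guarantee without checks.
\end{enumerate}
The annotator is a resource that CRT does not use during training. However, when $k\epsilon\le1$ and the noise is moderately large, SCRT needs only polylogarithmically more labels than it takes to verify the value of $k$ in the CRT bound.

\section{Background \& Related Work}

Differential privacy (DP) bounds the influence of one data point on the output of an algorithm \citep{dwork}. DP-SGD achieves it by sampling minibatches, clipping gradients and adding Gaussian noise \citep{abadi}. Selective DP \citep{shi21} and confidentiality \citep{zhao} restrict the protection to sensitive spans.

The work nearest to ours, after CRT itself, is that of \citet{shi22}. They handle missed secrets in two ways. One is to screen a small subset by hand, train on it without noise, and then train privately on all the data. This inherits the $\epsilon$ of the private optimizer. The other is to calibrate light noise to an estimated miss rate, which they describe as an empirical estimate of the privacy loss.

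Group guarantees for DP-SGD have since been sharpened by mechanism-specific accounting \citep{ganesh24,schuchardt}. \citet{ganesh25} select a subset of the data to reduce the noise needed for frequently occurring secrets, under a definition in which the existence of secrets is public. Better accounting cannot give our guarantee for unlocated secrets, because Proposition~\ref{prop:lower} applies to every method that makes no checks. \citet{debenedetti} and \citet{hu} show that deduplication can weaken DP guarantees. A related problem affects CRT (Appendix~\ref{app:dedup}).

Our algorithm borrows from exact simulation. Rejection sampling on short pieces of a trajectory is used for diffusions by \citet{beskos}. Acceptance decisions based on unbiased estimates go back to Bernoulli factories \citep{keane}, and we use the factory of \citet{huber}. Estimating a series from one random term is also standard \citep{rhee}. \citet{chen} obtain high-accuracy samplers from clipped estimates of a log density ratio. In our setting the densities are mixtures over minibatches, so we estimate the ratio itself, by inclusion--exclusion over the mistakes. Controlling this estimate while keeping the benefit of minibatch sampling is our main technical step.

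Finally, \citet{ullah} use rejection sampling to unlearn specified data points from noisy SGD, whereas we do not know which data points must be corrected. Correcting many machine labels with a few trusted ones is the idea behind prediction-powered inference \citep{angelopoulos}, where the goal is a confidence interval.

\section{The SCRT Method and Theory}

In this section, we set up the problem, describe the method and state its guarantees. Proofs are in Appendix~\ref{app:proofs}. The symbols $C,c$ and the notation $O(\cdot)$ involve only absolute constants.

\subsection{Defining confidentiality and checks}

A corpus $D$ is a list of data points, each a sequence of tokens, and a secret is a span of tokens. We use the definitions of \citet{zhao}.

\begin{definition}[Confidentiality]
Let $\cS$ be a list of secrets in $D$, and let $D'$ be the corpus with these spans replaced by \mask. An algorithm $\cA$ is $(\epsilon,\delta)$-confidential for $\cS$ if, for all events $E$,
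\[
\Pr[\cA(D)\in E]\le e^\epsilon\Pr[\cA(D')\in E]+\delta .
\]
It is $(\epsilon,\delta)$-Bayesian confidential for $\mu$ if this holds when $D'$ is fixed and $D$ is obtained by filling one of its masks with a secret $x\sim\mu$. The left side then includes the randomness of $x$.
\end{definition}

CRT uses a redaction policy $\pi$ and a conservative policy $\pi_c$. A data point is \emph{private} if it contains \mask{} or if either policy flags part of it. The other data points are \emph{public}. We add an expensive \emph{reference policy} $\pi^\star$, such as a human annotator. All policies are deterministic and treat each data point separately. We write $\Redact_\pi(s)$ for the data point $s$ with the spans flagged by $\pi$ masked.

\begin{definition}[Exposure]
Suppose that masking $\cS$ turns the data point $s$ into $s'$. We call $s$ \emph{exposed} if $\Redact_{\pi^\star}(s)\ne\Redact_{\pi^\star}(s')$. The reference policy is \emph{perfect} if no list of secrets leaves a data point exposed.
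\end{definition}

For example, a policy that masks exactly the secrets is perfect.

\begin{definition}[Checks]
Let $s_1,\dots,s_n$ be the private data points, with $n\ge1$, and put
\[
z_i=\Redact_\pi(s_i),\qquad z_i^\star=\Redact_{\pi^\star}(s_i).
\]
A \emph{check} of index $i$ reveals $z_i^\star$. The set of \emph{discrepancies} is $K=\{i:z_i\ne z_i^\star\}$, and $k=|K|$.
\end{definition}

The algorithm knows neither $K$ nor $k$. If the annotator only masks secrets left over by $\pi$, then false positives of $\pi$ create no discrepancies, and $k$ is at most the number of data points with a missed secret. We do not need deduplication, but Appendix~\ref{app:dedup} shows how to include it.

Normalize the clipping norm to $1$. DP-SGD on the list $z$, with $T$ steps, sampling rate $q\in(0,1]$ and noise multiplier $\sigma>0$, produces
\begin{equation}\label{eq:sgd}
y_t=\sum_{i=1}^n\xi_{ti}\,g_t(y_{<t},z_i)+\sigma N_t,\qquad t=1,\dots,T.
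\end{equation}
Here the $\xi_{ti}$ are Bernoulli$(q)$, the $N_t$ are standard Gaussian in $\mathbb R^d$, and all are independent. The clipped gradients $g_t$ are arbitrary measurable maps with $\|g_t\|\le1$. CRT alternates these steps with ordinary SGD on the public data. We condition on the independent random seed of the public steps and absorb those steps into $g_t$. The trained model is then a function of $y$, $n$, the seed and the public data.

We write $\mathrm{CRT}^\star$ for this procedure run on $z^\star$. Running it directly takes $n$ checks.

\subsection{Spot-checked redacted training}

SCRT cuts training into segments in which the discrepancies have a small effect. It runs each segment on $z$ and uses a few checks to decide whether to keep the result. The two subroutines below take an upper bound $\bar k\ge k$, which the main algorithm estimates.

\paragraph{Probing.}
The routine $\mathrm{Probe}$ returns each $i\in K$ with probability exactly $1/(2\bar k)$, and returns $\bot$ otherwise. Put $F=n/(2\bar k)$. If $F\le1$, then with probability $F$ it checks a uniform index and returns it if it is a discrepancy.

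For $F>1$ we use Theorem~1 of \citet{huber}: given a coin of unknown bias $p\le1/(2F)$, one can simulate a coin of bias exactly $Fp$ with at most $19F$ flips in expectation. Checking a uniform index gives a coin of bias $k/n$, so we obtain one of bias $k/(2\bar k)$. On heads, $\mathrm{Probe}$ checks fresh uniform indices until it finds a discrepancy, which it returns. This last stage adds at most $F$ expected checks. In both cases the expected cost is at most $20F=10n/\bar k$.

\paragraph{Keeping or repeating a segment.}
Consider $b$ steps of \eqref{eq:sgd} from a fixed history, numbered $1,\dots,b$. Let $\phi$ be the density of $\sigma N_t$, and abbreviate $g_{ti}=g_t(y_{<t},z_i)$ and $g^\star_{ti}=g_t(y_{<t},z^\star_i)$. For $J\subseteq I\subseteq K$, define
\begin{align}
u_t&=y_t-\sum_{i\notin I}\xi_{ti}g_{ti},\label{eq:u}\\
p_{I,J}&=\prod_{t=1}^b\E_{\xi'}\,\phi\Big(u_t-\sum_{i\in J}\xi'_ig^\star_{ti}-\sum_{i\in I\setminus J}\xi'_ig_{ti}\Big),\notag\\
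H_I&=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\frac{p_{I,J}}{p_{I,\emptyset}},\notag
\end{align}
where the $\xi'_i$ are independent Bernoulli$(q)$ variables. Computing $H_I$ requires $z_i^\star$ only for $i\in I$. Algorithm~\ref{alg:segment} evaluates it on one random set.

\begin{algorithm}[ht]
\caption{Segment}\label{alg:segment}
\KwIn{List $z$, rate $q$, noise $\sigma$, length $b$, bound $\bar k$, history so far}
Run $b$ steps of \eqref{eq:sgd} on $z$ with fresh randomness, obtaining $y$\;
Draw $\ell\ge1$ with probability $7\cdot8^{-\ell}$ and call $\mathrm{Probe}$ independently $\ell$ times\;
If the calls return $\ell$ distinct indices, let $I$ be their set and put $W=H_I/\omega_\ell$, where $\omega_\ell=7\cdot8^{-\ell}\,\ell!\,(2\bar k)^{-\ell}$. Otherwise put $W=0$\;
Return $y$ with probability $(1+\mathrm{clip}_{[-1,1]}(W))/2$. Otherwise go to line 1\;
\end{algorithm}

Evaluating $H_I$ takes $2\ell b$ gradients and at most $4^\ell b$ Gaussian densities. Both counts have expectation $O(b)$.

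\paragraph{The full method.}
Fix $\beta\in(0,1)$ and put
\[
\eta=\frac{q\sqrt T}{\sigma},\qquad L=\log\frac{4nT}{\beta},\qquad \tau=B\sqrt L,\qquad\theta=e^{\tau/\sigma}.
\]
The constants $A$ and $B$ in Algorithm~\ref{alg:scrt} are absolute and are fixed in the proofs. When even one step is too long to be a segment, the algorithm writes that step as an average of noisier ones.

\begin{algorithm}[ht]
\caption{SCRT}\label{alg:scrt}
\KwIn{Corpus $D$, policies $\pi,\pi_c$, access to checks, parameters $q,\sigma,T,\beta$}
Split $D$ into public and private data points and form $z$\;
If $\eta L\ge1$, check every index and return the output of $\mathrm{CRT}^\star$\;
Check each index independently with probability $\eta L$, finding $X$ discrepancies\;
$\bar k\leftarrow(2X+8L)/(\eta L)$,\quad $b\leftarrow\lfloor(\sigma/(A\tau\theta q\bar k))^2\rfloor$\;
\eIf{$b\ge1$}{
Generate $y_1,\dots,y_T$ by $\lceil T/b\rceil$ successive calls to Segment, each of length at most $b$\;
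}{
$k'\leftarrow6(q\bar k+L)$,\quad $M\leftarrow\lceil(eA\tau k'/\sigma)^2\rceil$\;
\For{$t=1,\dots,T$}{
Draw a Poisson minibatch $\cB$ at rate $q$\;
If $\sigma<1$, check all of $\cB$ and compute $y_t$ from $z^\star$. Otherwise let $y_t$ be the average of $M$ independent calls to Segment on $(z_i)_{i\in\cB}$, each with history $y_{<t}$, rate $1$, noise $\sigma\sqrt M$, length $1$ and bound $k'$\;
}}
Return the model determined by $y_1,\dots,y_T$\;
\end{algorithm}

If the checks ever reveal that the bound passed to Segment is false, we abandon the run, check every index and run $\mathrm{CRT}^\star$. A call that never ended would almost surely check its whole list, so this rule ensures termination. Only the model is released. The checks, rejected segments and running time stay with the data holder.

\subsection{Theoretical analysis}

We begin with a single segment. In the next statement, $n,k,q,\sigma$ refer to the input of that call.

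\begin{proposition}[One segment]\label{prop:segment}
There is an absolute constant $A\ge1$ with the following property. Suppose $\bar k>0$, $k\le\bar k$, $\tau\ge1$ and
\begin{equation}\label{eq:adm}
A\tau e^{\tau/\sigma}q\bar k\sqrt b\le\sigma,\qquad 240\,nb\,e^{-\tau^2/2}\le1 .
\end{equation}
Then the output of Segment is within total variation distance $34\,nb\,e^{-\tau^2/2}$ of $b$ steps of DP-SGD on $z^\star$. In expectation it makes at most $3$ trials and $35n/\bar k$ checks.
\end{proposition}

A call finds only $O(1)$ discrepancies in expectation, yet it corrects for all of them. The reason is that $1+W$ is an unbiased estimate of the likelihood ratio between training on $z^\star$ and training on $z$. Most of the proof goes into showing that clipping $W$ loses very little.

Next we combine the segments. Define
\[
\Gamma=\big(1+L^{3/2}/\sigma\big)\,e^{2B\sqrt L/\sigma}.
\]
This factor is $O(1)$ for $\sigma\ge L^{3/2}$ and $O(L)$ for $\sigma\ge\sqrt L$. For every $\sigma\ge1$ it is $e^{O(\sqrt L)}$, which is subpolynomial in $nT/\beta$.

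\begin{proposition}[Simulating full review]\label{prop:sim}
For every corpus, the outputs of SCRT and $\mathrm{CRT}^\star$ are within total variation distance $\beta$. The expected number of indices checked is at most
\[
1+C\,n\,\Gamma L\,(\eta+k\eta^2).
\]
\end{proposition}

In particular, any high-probability utility guarantee for $\mathrm{CRT}^\star$ holds for SCRT with an additional failure probability of $\beta$. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose $qT\ge1$, and that \eqref{eq:sgd} is $(\epsilon,\delta)$-DP under replacement of one entry, for all list lengths and all clipped gradient maps. Then SCRT checks at most
\[
1+C\,n\,\Gamma L\,\big(\epsilon+\delta+k(\epsilon+\delta)^2\big)
\]
indices in expectation. Whatever the recall of $\pi$, it has the following guarantees.
\begin{enumerate}
\item If $\pi^\star$ is perfect, SCRT is $(0,2\beta)$-confidential for every list of secrets lying in private data points. The list may have any length and any number of repetitions.
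\item For arbitrary $\pi^\star$, suppose such a list leaves $j$ data points exposed. Then SCRT is
\[
\Big(j\epsilon,\ \ \delta\sum_{i=0}^{j-1}e^{i\epsilon}+(1+e^{j\epsilon})\beta\Big)\text{-confidential}
\]
for that list.
\item Suppose the data point containing $x\sim\mu$ is public with probability at most $\delta_2$ and exposed with probability at most $\gamma^\star$. Put $\epsilon^\star=\log(1+\gamma^\star(e^\epsilon-1))$. Then SCRT is
\[
\big(\epsilon^\star,\ \gamma^\star\delta+\delta_2+(1+e^{\epsilon^\star})\beta\big)\text{-Bayesian confidential}
\]
for $\mu$. For a perfect $\pi^\star$ this is $(0,\delta_2+2\beta)$.
\end{enumerate}
\end{theorem}

The condition $qT\ge1$ says that training lasts at least one epoch. The requirement that secrets lie in private data points is the assumption that \citet{zhao} place on $\pi_c$. It holds automatically, and $\delta_2=0$, if $\pi_c$ flags everything.

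Taking $\pi^\star=\pi$ recovers the CRT bounds: there are no discrepancies, the simulation is exact, and the $\beta$ terms can be dropped. A better reference policy replaces the mistakes of $\pi$ by its own in all three bounds.

To see what this costs, suppose $\delta\le\epsilon\le1/k$, so that the CRT group parameter is at most $1$. Then SCRT makes $O(\Gamma L\,n/k)$ checks. By comparison, $o(n/k)$ checks are unlikely to find any of $2k$ randomly placed discrepancies. Hence $\Omega(n/k)$ checks are needed just to certify that there are at most $k$. The theorem also remains useful for much larger groups, since the checked fraction is small as long as $\Gamma L(\epsilon+k\epsilon^2)$ is small.

Finally, we show that the checks are necessary. Let $D$ consist of $n$ distinct sentences. Each has its own designated span, containing a word $w$ that appears nowhere else in the sentence. The policy $\pi$ masks nothing and $\pi_c$ flags everything. In \emph{world} $K\subseteq\{1,\dots,n\}$, the secrets are the designated spans of the sentences in $K$, and $\pi^\star$ masks exactly these. Masking them gives a corpus $D^K$ with no secrets. A method sees its input corpus and learns about $\pi^\star$ only through checks. Call it \emph{$\Delta$-accurate} in world $K$ if, on input $D^K$, it estimates the number of sentences lacking $w$ to within $\Delta$ with probability at least $0.99$.

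\begin{proposition}[Checks are necessary]\label{prop:lower}
Let $k\ge0$ and $\Delta\ge1$ be integers with $k+3\Delta\le n/4$. Suppose that in every world with $|K|\le k+3\Delta$, a method is $\Delta$-accurate and is $(1,0.01)$-confidential for the list of all secrets. Then in some world with $|K|=k$, its expected number of checks on $D$ is at least
\[
c\,n\min\{1,\ 1/\Delta+k/\Delta^2\}.
\]
\end{proposition}

To compare this with our upper bound, take $g_t$ to be the indicator that $w$ is absent. On $D^K$, the estimate $\sum_ty_t/(qT)$ is unbiased and has variance at most $\eta^{-2}+|K|/(qT)$. For $qT\ge1$, $\eta\le1$ and $k\le\eta^{-2}$, Chebyshev's inequality shows that SCRT is $\Delta$-accurate in all these worlds with $\Delta=\lceil400/\eta\rceil$. If also $k+3\Delta\le n/4$, every equally accurate confidential method needs $\Omega(n(\eta+k\eta^2))$ checks. This matches Proposition~\ref{prop:sim} up to $O(\Gamma L)$. The case $k=0$ shows that a $\Delta$-accurate method without checks cannot protect all groups of up to $3\Delta$ missed secrets.

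For a concrete case, take $q=T=1$, $k=n^{1/2}$, $\sigma=n^{1/3}$ and $\beta=n^{-10}$. Counts are estimated with error $O(n^{1/3})$. The CRT group parameter is $\Omega(n^{1/6})$, and any $(1,0.01)$-confidential method without checks has error $\Omega(n^{1/2})$. With a perfect annotator, SCRT is $(0,2n^{-10})$-confidential and uses $O(n^{5/6}\log n)$ checks.

\section{Conclusion}

We proposed SCRT, which reproduces training on a fully reviewed corpus while reviewing only a sample. With a perfect annotator, it replaces a confidentiality loss that grows with the number of missed secrets by an arbitrarily small statistical error. Its number of checks is optimal up to logarithmic factors when $\sigma\ge\sqrt L$. Whether the factor $\Gamma L$ can be reduced remains open.

\section{Broader Impact}

Our results are theoretical. We have not optimized the constants or run experiments. The bound saves checks only when the per-example $\epsilon$ is small, and gives no saving when $\epsilon$ is of order one. A secret that the annotator would also miss receives only the DP-based guarantee, and a secret sent to the public part is not protected. Annotators see sensitive text and must be trusted.

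\appendix
\section{Appendix}

\subsection{Proofs of technical results}\label{app:proofs}

We bound $H_I$ with Cauchy's integral formula. This requires a concentration bound for likelihood ratios of Gaussian mixtures with complex weights.

Write $[v]$ for the point mass at $v$. A complex measure $\nu$ has \emph{type $(\ell,a)$} if it is a convolution of $\ell$ factors
\[
[0]+\sum_{h=1}^2w_{ih}\big([v_{ih}]-[0]\big),\qquad i=1,\dots,\ell,
\]
with $\|v_{ih}\|\le1$, $w_{ih}\in\mathbb C$ and $\sum_{i,h}|w_{ih}|\le a$. Such a measure has total mass $1$.

\begin{lemma}\label{lem:ratio}
There is an absolute constant $A_0\ge1$ with the following property. Let $u_1,\dots,u_b$ be independent with density $\phi$. Let $\nu_t$ be a measure of type $(\ell,a)$ determined by $u_{<t}$, where $\ell\ge1$ and $a>0$, and put
\[
R=\prod_{t=1}^b\frac{(\nu_t*\phi)(u_t)}{\phi(u_t)}.
\]
For $\tau\ge1$ let $\theta=e^{\tau/\sigma}$ and $\alpha=a\theta/\sigma$. If $\alpha\tau\sqrt b\le1/A_0$ and $240\,\ell b\,e^{-\tau^2/2}\le1$, then
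\[
\E\big[(|R|-2)_++(\tfrac12-|R|)_+\big]\le27\,\ell b\,e^{-\tau^2/2}.
\]
\end{lemma}

\begin{proof}
In Steps 1 and 2 we condition on $u_{<t}$ and drop the index $t$. Write the $t$-th factor of $R$ as $1+X$. Since $\nu$ has mass $1$, we have $\E X=0$. Put $N=u/\sigma$, and let $G$ be the event that $|\langle N,v_{ih}\rangle|\le\tau$ for all $i,h$.

\emph{Step 1: the mass outside $G$.}
Fix $v$ with $\|v\|\le1$, and let $\tilde\nu(dx)=e^{\tau\langle x,v\rangle/\sigma}\nu(dx)$. Completing the square gives
\[
e^{\tau\langle u,v\rangle/\sigma}(\nu*\phi)(u)=e^{\tau^2\|v\|^2/2}\,(\tilde\nu*\phi)(u-\sigma\tau v).
\]
Therefore
\begin{equation}\label{eq:tilt}
\int_{\langle u,v\rangle>\sigma\tau}|\nu*\phi|(u)\,du\le e^{-\tau^2/2}\|\tilde\nu*\phi\|_1 .
\end{equation}
Exponential tilting commutes with convolution. With $\theta_{ih}=e^{\tau\langle v_{ih},v\rangle/\sigma}$, the factors of $\tilde\nu$ are
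\[
c_i[0]+\sum_hw_{ih}\theta_{ih}\big([v_{ih}]-[0]\big),\qquad c_i=1+\sum_hw_{ih}(\theta_{ih}-1).
\]
We have $\theta_{ih}\le\theta$ and $|\theta_{ih}-1|\le\theta\tau/\sigma$, so $\prod_i\max(1,|c_i|)\le e^{\alpha\tau}$. On expanding the convolution, the terms containing $p$ differences $[v_{ih}]-[0]$ have total absolute coefficient at most $e^{\alpha\tau}(a\theta)^p/p!$.

For $p\ge1$, write $\phi$ as a convolution of $p$ Gaussians of scale $\sigma/\sqrt p$ and pair one with each difference. Each pair has $L^1$ norm at most $\sqrt p/\sigma$. Since $p^{p/2}/p!\le e^p$,
\[
\|\tilde\nu*\phi\|_1\le e^{\alpha\tau}\sum_{p\ge0}(e\alpha)^p\le2
\]
when $A_0$ is large. Apply \eqref{eq:tilt} and the Gaussian tail bound to the $4\ell$ vectors $\pm v_{ih}$. This yields
\begin{equation}\label{eq:bad}
\E\big[(1+|1+X|)\one_{G^c}\big]\le\kappa:=12\,\ell\,e^{-\tau^2/2}.
\end{equation}

\emph{Step 2: one factor on $G$.}
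For an independent standard Gaussian vector $Z$,
\[
\phi(u-x)/\phi(u)=\E_Z\exp\big(\langle N+\mathrm iZ,x\rangle/\sigma\big).
\]
With $\zeta_{ih}=\langle N+\mathrm iZ,v_{ih}\rangle/\sigma$, it follows that
\[
1+X=\E_Z\prod_i\Big(1+\sum_hw_{ih}(e^{\zeta_{ih}}-1)\Big).
\]
On $G$ we have $|e^{\zeta_{ih}}-1|\le\theta|\zeta_{ih}|$. Let $U(x)=a^{-1}\sum_{i,h}|w_{ih}|\,|\langle x,v_{ih}\rangle|$. This function is $1$-Lipschitz and $\E U(Z)^2\le1$, so Gaussian concentration gives $\E e^{\alpha U(Z)}\le e^{\alpha+\alpha^2/2}\le e^{2\alpha}$. Also $U(N)\le\tau$ on $G$. Using $|\prod_i(1+x_i)-1|\le e^{\sum_i|x_i|}-1$, we obtain on $G$
\[
|X|\le e^{\alpha(U(N)+2)}-1\le2\alpha(U(N)+2)\le\tfrac12 ,
\]
provided $A_0\ge12$.

Set $Y=\log|1+X|$ on $G$ and $Y=0$ elsewhere. For complex $|x|\le\frac12$ we have $\big|\log|1+x|-\operatorname{Re}x\big|\le|x|^2$. Together with $\E X=0$ and \eqref{eq:bad}, this gives
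\[
|Y|\le4\alpha(U(N)+2),\qquad|\E Y|\le\kappa+36\alpha^2 .
\]
By the first bound, $Y$ has sub-Gaussian norm $O(\alpha)$. Hence $\E e^{\lambda(Y-\E Y)}\le e^{C_1\lambda^2\alpha^2}$ for all real $\lambda$, with $C_1$ absolute \citep[Proposition~2.5.2 and Lemma~2.6.8]{vershynin}. Thus
\begin{equation}\label{eq:mgf}
\E e^{\lambda Y}\le\exp\big(|\lambda|(\kappa+36\alpha^2)+C_1\lambda^2\alpha^2\big).
\end{equation}

\emph{Step 3: the product.}
By assumption $b\kappa\le0.05$. Choose $A_0$ so that also $36/A_0^2\le0.05$ and $C_1/A_0^2\le0.09$. Let $\Sigma=\sum_tY_t$. Applying \eqref{eq:mgf} conditionally at each step with $\lambda=\pm\tau^2$ gives $\E e^{\pm\tau^2\Sigma}\le e^{0.19\tau^2}$. On $\bigcap_tG_t$ we have $|R|=e^\Sigma$, so this event contributes at most
\[
\E\big[2(e^\Sigma/2)^{\tau^2}+(2e^\Sigma)^{-\tau^2}\big]\le3\cdot2^{-\tau^2}e^{0.19\tau^2}\le3e^{-\tau^2/2}.
\]
For the complementary event, \eqref{eq:bad} and \eqref{eq:mgf} give
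\[
\E\big[|1+X_t|\;\big|\;u_{<t}\big]\le\exp\big(2\kappa+(36+C_1)\alpha^2\big).
\]
The product of at most $b$ such bounds is at most $e^{0.24}<2$. Condition successively, using \eqref{eq:bad} at step $t$ and this bound at the other steps. We get $\E[(1+|R|)\one_{G_t^c}]\le2\kappa$. The total is at most $3e^{-\tau^2/2}+2b\kappa\le27\,\ell b\,e^{-\tau^2/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:segment}]
Take $A=90A_0$ and put $\varrho=34\,nb\,e^{-\tau^2/2}$. By \eqref{eq:adm}, $\varrho<1/3$.

\emph{Unbiasedness.}
For $J\subseteq K$, let $P_J$ be the law of the $b$ steps when $z_i$ is replaced by $z^\star_i$ for $i\in J$. A trial draws from $P_\emptyset$, and the target is $P_K$. For $J\subseteq I$, the function $p_{I,J}$ is the density of the run defining $P_J$, conditional on $(\xi_{ti})_{t,\,i\notin I}$. Since $p_{I,\emptyset}>0$, a trial satisfies
\[
\E[H_I\one_{y\in E}]=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P_J(E).
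\]
The probes are independent of the run, and they select each nonempty $I\subseteq K$ with probability exactly $\omega_{|I|}$. By inclusion--exclusion,
\begin{equation}\label{eq:unbiased}
\E[(1+W)\one_{y\in E}]=\sum_{I\subseteq K}\sum_{J\subseteq I}(-1)^{|I\setminus J|}P_J(E)=P_K(E).
\end{equation}

\emph{Clipping.}
Fix $I\subseteq K$ of size $\ell\ge1$, and condition on $(\xi_{ti})_{t,\,i\notin I}$. The map $y\mapsto u$ in \eqref{eq:u} shifts each $y_t$ by a function of $y_{<t}$. It is therefore a bijection preserving Lebesgue measure, and $g_{ti},g^\star_{ti}$ are functions of $u_{<t}$. For $\lambda\in\mathbb C^I$, let $\nu_t$ be the convolution over $i\in I$ of
\[
[0]+q(1-\lambda_i)\big([g_{ti}]-[0]\big)+q\lambda_i\big([g^\star_{ti}]-[0]\big).
\]
Let $R_\lambda$ be the corresponding product in Lemma~\ref{lem:ratio}. It is a polynomial in $\lambda$, and $R_{\one_J}=p_{I,J}/\prod_t\phi(u_t)$.

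For a polynomial $f$ in one variable and $r>1$, Cauchy's formula says that $f(1)-f(0)$ is the average of $f(\lambda)/(\lambda-1)$ over $|\lambda|=r$. Apply this in each variable with $r=1+16e\bar k/\ell$. Writing $\operatorname{avg}_\lambda$ for the average over the torus $|\lambda_i|=r$, we get
\[
|H_I|\,R_0=\Big|\sum_{J\subseteq I}(-1)^{|I\setminus J|}R_{\one_J}\Big|\le(r-1)^{-\ell}\operatorname{avg}_\lambda|R_\lambda| .
\]
Since $\ell!\ge(\ell/e)^\ell$, we have $\omega_\ell\ge7(r-1)^{-\ell}$. Consequently
\begin{equation}\label{eq:clip}
R_0\Big(\frac{|H_I|}{\omega_\ell}-1\Big)_+\le\Big(\tfrac14\operatorname{avg}_\lambda|R_\lambda|-R_0\Big)_+\le\tfrac14\operatorname{avg}_\lambda(|R_\lambda|-2)_++(\tfrac12-R_0)_+ .
\end{equation}
On the torus, and also at $\lambda=0$, the absolute weights of $\nu_t$ sum to at most
\[
q\ell(2r+1)=q(32e\bar k+3\ell)\le90q\bar k,
\]
because $\ell\le k\le\bar k$. By \eqref{eq:adm}, Lemma~\ref{lem:ratio} applies with $a=90q\bar k$. In a trial, $u$ has conditional density $R_0\prod_t\phi(u_t)$. Integrating \eqref{eq:clip} against $\prod_t\phi(u_t)$ therefore gives
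\[
\E(|H_I|/\omega_\ell-1)_+\le\tfrac54\cdot27\,\ell b\,e^{-\tau^2/2}\le\varrho .
\]
Averaging over the conditioning and the probes shows that $\E|W-\mathrm{clip}(W)|\le\varrho$.

\emph{The accepted run.}
Let $\tilde P(E)=\E[(1+\mathrm{clip}(W))\one_{y\in E}]$. By \eqref{eq:unbiased}, $\|\tilde P-P_K\|_1\le\varrho$, so the mass of $\tilde P$ is within $\varrho$ of $1$. The output law is the normalization of $\tilde P$. It is within $2\varrho$ of $P_K$ in $L^1$, hence within $\varrho$ in total variation.

Each trial is accepted with probability at least $(1-\varrho)/2\ge1/3$ and makes $8/7$ probes in expectation. By Wald's identity, the expected number of checks is at most $3\cdot\frac87\cdot10n/\bar k\le35n/\bar k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
If $\eta L\ge1$, the simulation is exact and costs $n\le n\eta L$. Assume $\eta L<1$, and note that $L>1$.

\emph{The estimated bounds.}
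We have $X\sim\mathrm{Bin}(k,\eta L)$, so
\begin{equation}\label{eq:kbar}
\E\bar k=2k+8/\eta,\qquad8\le\eta\bar k\le2n+8 .
\end{equation}
The event $\bar k<k$ requires both $\eta Lk>8L$ and $X<\eta Lk/2$. By Chernoff's bound, its probability is at most $e^{-L}$. Given $\bar k\ge k$, we have $k'\ge6qk$, so a minibatch contains more than $k'$ discrepancies with probability at most $2^{-k'}\le e^{-L}$. Hence all the bounds are correct except with probability at most $(T+1)e^{-L}\le\beta/(2n)$. There are only $n$ indices, so the exceptional event adds at most $1$ to the expected number checked.

\emph{The case $b\ge1$.}
The first condition in \eqref{eq:adm} holds by the choice of $b$. By \eqref{eq:kbar}, the number of segments is at most
\[
1+2(A\tau\theta\bar k\eta)^2\le3(A\tau\theta\bar k\eta)^2 .
\]
At $35n/\bar k$ checks each, their expected cost given $\bar k\ge k$ is $O(nL\theta^2\bar k\eta^2)$.

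\emph{The case $b=0$.}
Now
\begin{equation}\label{eq:caseB}
\sigma<A\tau\theta q\bar k .
\end{equation}
Given $\cB$, the average of $M$ independent steps on $(z^\star_i)_{i\in\cB}$ with rate $1$ and noise $\sigma\sqrt M$ has exactly the law of one such step with noise $\sigma$. We have $\sigma\sqrt M\ge eA\tau k'\ge\tau$, so $e^{\tau/(\sigma\sqrt M)}\le e$ and each call meets the first condition in \eqref{eq:adm}.

Next, $eA\tau k'\ge\sigma$. This is clear if $\sigma\le\tau$. Otherwise $\theta\le e$, and it follows from \eqref{eq:caseB}. Thus $M\le2(eA\tau k'/\sigma)^2$. Since $\E|\cB|=qn$, the calls with correct bounds cost at most
\[
35Mqn/k'=O(qnLk'/\sigma^2)
\]
per step in expectation. The right side also covers the cost $qn$ of checking the whole minibatch when $\sigma<1$. Over $T$ steps the cost is $O(nL\eta^2k'/q)$. By \eqref{eq:caseB},
\[
k'/q=6(\bar k+L/q)\le6\bar k\,(1+AL\tau\theta/\sigma).
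\]

In both cases the cost given $\bar k$ is $O(n\Gamma L\bar k\eta^2)$. Taking expectations with \eqref{eq:kbar} and adding the $n\eta L$ initial checks gives the stated bound.

\emph{The error and the choice of $B$.}
Segment is called in the second case only if $\sigma\ge1$. Then $q/\sigma\le\eta$ and \eqref{eq:kbar} give $k'/\sigma\le6(2n+8+L)\le66nL$. In either case, the lengths of all calls therefore sum to at most $2T(66eA\tau nL)^2$. Since $n^3TL^2\le\beta e^{4L}$, the errors in Proposition~\ref{prop:segment} sum to at most
\[
68\,(66eA)^2\,\beta\,e^{4L}\,\tau^2e^{-\tau^2/2}.
\]
With $\tau=B\sqrt L$ and $B$ a large enough absolute constant, this is at most $\beta/10$ for all $L\ge1$. The same inequality implies the second condition in \eqref{eq:adm} for every call, which justifies the uses of Proposition~\ref{prop:segment} above.

Finally, condition on $\bar k$ and couple SCRT with $\mathrm{CRT}^\star$ one call at a time. Use the same public seed and, in the second case, the same minibatches. The runs agree unless an estimated bound is false or one of the couplings fails. This has probability at most $\beta/(2n)+\beta/10\le\beta$.
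\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the cost, we first show that
\begin{equation}\label{eq:eta}
\min(\eta,1)\le34(\epsilon+\delta).
\end{equation}
Let $m=\lceil16/\min(\eta,1)\rceil\le17/\min(\eta,1)$. Take two lists of length $m$ whose scalar gradients are all $0$ and all $1$, respectively. The statistic $\sum_ty_t/(qT)$ has means $0$ and $m$, and variances at most $\eta^{-2}$ and $\eta^{-2}+m$. By Chebyshev's inequality, the two error probabilities of the test with threshold $m/2$ sum to at most $4(2\eta^{-2}+m)/m^2<1/2$. The two laws are thus at total variation distance at least $1/2$. On the other hand, DP bounds the distance for neighbouring lists by $1-e^{-\epsilon}+\delta\le\epsilon+\delta$. So $m(\epsilon+\delta)\ge1/2$, which proves \eqref{eq:eta}.

If $\eta\le1$, the cost follows from \eqref{eq:eta} and Proposition~\ref{prop:sim}. If $\eta>1$, it is at most $n\le34n(\epsilon+\delta)$.

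For confidentiality, we analyze $\mathrm{CRT}^\star$ along the lines of \citet{zhao}. Let $P$ and $Q$ be its output laws on $D$ and $D'$. By Proposition~\ref{prop:sim}, a bound $P(E)\le e^{\epsilon'}Q(E)+\delta'$ transfers to SCRT with $\delta'+(1+e^{\epsilon'})\beta$ in place of $\delta'$.

In the second statement, every altered data point is private in $D$ by assumption. It is private in $D'$ because it contains \mask. The public parts and $n$ are therefore the same, and the two lists $z^\star$ differ in $j$ entries. Applying DP $j$ times gives
\[
P(E)\le e^{j\epsilon}Q(E)+\delta\sum_{i=0}^{j-1}e^{i\epsilon}.
\]
The first statement is the case $j=0$.

For the third statement, let $P_x$ be the law of $\mathrm{CRT}^\star$ given the secret $x$. If the data point is private and not exposed, then $P_x=Q$. If it is private and exposed, then $P_x(E)\le e^\epsilon Q(E)+\delta$. If it is public, we use $P_x(E)\le1$. Averaging over $x$ gives
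\[
P(E)\le\big(1+\gamma^\star(e^\epsilon-1)\big)Q(E)+\gamma^\star\delta+\delta_2 .
\]
Proposition~\ref{prop:sim} holds for each $x$, and hence for the mixture, so this bound transfers as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By confidentiality and accuracy, the output on $D$ in world $K$ is farther than $\Delta$ from $|K|$ with probability at most $0.01e+0.01<0.04$. The input $D$ does not depend on $K$, so the method estimates $|K|$ from its checks alone. We finish with the usual two-point argument for approximate counting.

Put $j=3\Delta$, and let $K$ be uniform among sets of size $k$ or of size $k+j$. Let $V$ be the expected number of checks under the first hypothesis, and let $m=\lfloor10V\rfloor$. If $m>n/2$ we are done. Otherwise, consider the event that the method stops within $m$ checks with an output within $\Delta$ of $k$. It has probability at least $0.86$ under the first hypothesis and at most $0.04$ under the second.

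We may assume that no index is checked twice, and pad or truncate the run to $m$ checks. By symmetry, the answers are then draws without replacement, independent of the method's random seed. By Pinsker's inequality, the KL divergence from their first law to their second is at least $1$.

Let $Y_t$ be the number of unchecked elements of $K$ after $t<m$ checks under the first hypothesis. Given the answers so far, the next answer is positive with probability $p=Y_t/(n-t)$ or $p'=(Y_t+j)/(n-t)\le1/2$. The conditional divergence is at most
\[
\frac{(p-p')^2}{p'(1-p')}\le\frac{4j^2}{n(Y_t+j)} .
\]
The variable $Y_t$ is hypergeometric. The identity $\binom ky/(y+1)=\binom{k+1}{y+1}/(k+1)$ and Vandermonde's formula give
\[
\E\frac1{Y_t+1}\le\frac{n+1}{(k+1)(n-t+1)}\le\frac2{k+1}.
\]
Hence $\E[1/(Y_t+j)]\le\min\{1/j,\,2/(k+1)\}\le3/(k+j)$. By the chain rule, $1\le12mj^2/(n(k+j))$, so
\[
V\ge\frac{n(k+3\Delta)}{1080\,\Delta^2}.
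\]
Some world of size $k$ has expected cost at least the average $V$.
\end{proof}

\subsection{Why deduplication should follow redaction}\label{app:dedup}

CRT replaces repeated data points by \mask{} before it redacts. In that order, detecting every secret does not give perfect confidentiality. Let $D$ consist of the sentences ``My ID is $x_i$'' for distinct $x_1,\dots,x_m$, all detected by $\pi$. Preprocessing $D$ gives $m$ copies of ``My ID is \mask''. Preprocessing $D'$ gives one copy and $m-1$ bare masks. If the gradient indicates the word ``ID'', the two runs can be distinguished with probability tending to $1$ as $m$ grows. The group bound of \citet{zhao} with no missed secret would be $(0,0)$, so it needs a correction at this point.

Reversing the order repairs it. In each of the lists $z$ and $z^\star$, replace every entry that equals an earlier entry by \mask. Propositions~\ref{prop:segment} and~\ref{prop:sim} hold for arbitrary pairs of lists, so Theorem~\ref{thm:main} carries over with three changes.

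\begin{enumerate}
\item In the second statement, $j$ need only count \emph{distinct} exposed pairs $(s,s')$. Let $U$ and $U'$ be the sets of reference redactions of the private data points of $D$ and $D'$, omitting the bare mask. Both $U\setminus U'$ and $U'\setminus U$ have at most $j$ elements. The two lists consist of $U$ and $U'$ padded with masks, so they differ in at most $j$ entries after reordering. Reordering does not affect the law of \eqref{eq:sgd}.
\item If the two policies disagree on $k_0$ distinct private data points, then $k\le3k_0$, however often those data points are repeated. Each affects its own first occurrence, and can displace at most one other first occurrence in each list.
\item A check may need more than one call to $\pi^\star$. To find $z_i^\star$, compute $v=\Redact_{\pi^\star}(s_i)$. Then query the distinct earlier private data points that fit the pattern $v$, reading masks as wildcards, until one is redacted to $v$. This takes at most $h+2$ calls if at most $h$ distinct data points fit the pattern without being redacted to it.
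\end{enumerate}

\end{document}
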